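# Second order conditions for controls of bounded variation on a variable time interval: the Cantor term and examples of sharpness

Claude

*Autonomous unpublished manuscript*

**Abstract:** Quadratic conditions for broken extremals with mixed equality constraints are known for piecewise Lipschitz controls. We extend them to controls of bounded variation and show where the extension stops. The quadratic form acquires a term carried by the Cantor part of the derivative of the control. With this term, nonnegativity on the critical cone (after maximization over the multipliers) is necessary for a Pontryagin minimum. Under the strict maximum principle, strict corner inequalities and a rank condition weaker than the strengthened Legendre–Clebsch condition, positivity is equivalent to quadratic growth in $L^1$. Under these hypotheses, for $C^k$ data, the new term vanishes if the control is Hölder with exponent $1/(k-1)$. For every smaller exponent, the test without it accepts an extremal that is not a weak minimum. If the rank condition fails at one instant, no test using derivatives of bounded order along the trajectory separates quadratic growth from nonoptimality, even for polynomial data.

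**Keywords:** broken extremal, bounded variation, Cantor part, Legendre–Clebsch condition, critical cone, quadratic form.

## 1. Introduction

In this paper, we ask how far the regularity assumptions in the second order theory of broken extremals can be relaxed. The theory was formulated by Milyutin and Osmolovskii (1998). It was proved by Osmolovskii (2004) on a fixed time interval and by Osmolovskii (2009) on a variable one. These works assume a piecewise Lipschitz control and, for sufficiency, the strengthened Legendre–Clebsch condition. The recent conditions of Agrachev and Motta (2026) also concern finitely many regular arcs.

For irregular controls, necessary conditions can be obtained by varying time, an idea that goes back to Dubovitskii and Milyutin (1965); see Agrachev and Beschastnyi (2018) and Ioffe (2019). Christof and Wachsmuth (2018) and Wachsmuth and Wachsmuth (2022) characterize quadratic growth in $L^1$ through measure-valued variations, with explicit terms on switching surfaces. We borrow both ideas.

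We consider the problem of Osmolovskii (2009). A trajectory $\mathcal T=(x(t),u(t)\mid t\in\Delta)$, $\Delta=[t_0,t_1]$, has a Lipschitz state, a bounded measurable control and endpoints $p=(t_0,x(t_0),t_1,x(t_1))$. The problem is

$$J(p)\to\min,\tag{1}$$
$$F(p)\le0,\qquad K(p)=0,\tag{2}$$
$$\dot x=f(t,x,u),\tag{3}$$
$$g(t,x,u)=0,\tag{4}$$
$$p\in\mathcal P,\qquad (t,x,u)\in\mathcal Q.\tag{5}$$

The sets $\mathcal P,\mathcal Q$ are open, the data are $C^2$, and $g_u$ has full row rank where $g=0$. We write $d(\cdot)$ for the dimension of a vector.

The central step in Osmolovskii (2009) compares two quadratic forms by a substitution containing $\dot u$. It requires integrating the derivative of a function that is only as regular as the control, and the jumps of this function produce the corner terms. For a control of bounded variation, the Cantor part produces one more term. Our aim is to show that this term is indispensable, and that under a rank condition nothing else is missing. To our knowledge, the explicit term, the sufficient conditions and the examples are new.

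For a trajectory $\tilde{\mathcal T}$ satisfying (3)–(5), put

$$\begin{aligned}\rho&=|\tilde t_0-t_0|+|\tilde t_1-t_1|+|\tilde x(\tilde t_0)-x(t_0)|+\int_{\Delta\cap\tilde\Delta}|\tilde u-u|\,dt,\\ \sigma&=\max_{i,j}\{0,\ J(\tilde p)-J(p),\ F_i(\tilde p),\ |K_j(\tilde p)|\}.\end{aligned}\tag{6}$$

The use of the violation function $\sigma$ follows Levitin, Milyutin and Osmolovskii (1978). We say that $\tilde{\mathcal T}$ *lies in* $\mathcal C$ if $(t,\tilde x,\tilde u)\in\mathcal C$ a.e.

DEFINITION 1.1 An admissible $\mathcal T$ is a *Pontryagin minimum* if, for each compact $\mathcal C\subset\mathcal Q$, no admissible trajectory lying in $\mathcal C$ with sufficiently small $\rho$ has smaller cost. It has *quadratic growth* if there is $c>0$ such that, for each compact $\mathcal C\subset\mathcal Q$, we have $\sigma\ge c\rho^2$ for all solutions of (3)–(5) lying in $\mathcal C$ with sufficiently small $\rho$.

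A group of components of $x$ is *unessential* if $f,g,\mathcal Q$ do not depend on them and $J,F,K$ are jointly affine in their end values. The other components form the vector $\underline x$.

DEFINITION 1.2 An admissible $\mathcal T$ is a *strict bounded strong minimum* if there is no sequence of admissible $\mathcal T^n\ne\mathcal T$, lying in one compact subset of $\mathcal Q$, with $J(p^n)\le J(p)$, $t_i^n\to t_i$, $x^n(t_0^n)\to x(t_0)$ and $\max_{\Delta\cap\Delta^n}|\underline x^n-\underline x|\to0$.

## 2. Necessary conditions for a control of bounded variation

Throughout, $\mathcal T$ is admissible, $t_0<t_1$, and $u$ has bounded variation. We take $u$ right continuous and continuous at the ends of $\Delta$. We assume that the compact set

$$\Gamma=\{(t,x(t),u(t\pm))\mid t\in\Delta\}$$

is contained in $\mathcal Q$. The set $\Theta=\{t^k\}$ of jumps of $u$ (corners) is at most countable. For a function $X$ of bounded variation, we write

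$$dX=\dot X\,dt+d^sX,\qquad X_{\rm av}(t)=\tfrac12\big(X(t-)+X(t+)\big).$$

The singular part $d^sX$ consists of the jumps $[X]^k$ and the atomless *Cantor part* $d^cX$.

Set $H=\psi f$, $\bar H=H-\nu g$ and $l=\alpha_0J+\alpha F+\beta K$. Let $M_0$ be the set of tuples $\lambda=(\alpha_0,\alpha,\beta,\psi,\psi_0,\nu)$, with $\psi,\psi_0$ Lipschitz, such that

$$\begin{gathered}\alpha_0\ge0,\quad\alpha\ge0,\quad\alpha F(p)=0,\quad\alpha_0+\textstyle\sum\alpha_i+\sum|\beta_j|=1,\\ \dot\psi=-\bar H_x,\quad\dot\psi_0=-\bar H_t,\quad\bar H_u=0\quad\text{a.e.},\\ (\psi_0,\psi)(t_0)=(l_{t_0},l_{x_0}),\quad(\psi_0,\psi)(t_1)=-(l_{t_1},l_{x_1}),\\ \max_{u'\in U(t)}H(t,x(t),u',\psi(t))=H(t,x(t),u(t),\psi(t))=-\psi_0(t)\quad\text{a.e.},\end{gathered}\tag{7}$$

where $U(t)=\{u'\mid(t,x(t),u')\in\mathcal Q,\ g(t,x(t),u')=0\}$.

By the full rank of $g_u$, the tuple depends linearly on $(\alpha_0,\alpha,\beta)$, and $M_0$ is compact. The functions $\nu,\dot x,\dot\psi,\dot\psi_0$ are $C^1$ functions of $(t,x,u,\psi)$. Hence they have bounded variation, with singular parts bounded by a multiple of $|d^su|$. Relations (7) hold at every $t$ for one-sided limits.

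For $\lambda\in M_0$, define the measure

$$d\mathcal D=\dot\psi_{\rm av}\,d^s\dot x-(d^s\dot\psi)\,\dot x_{\rm av}-d^s\dot\psi_0.\tag{8}$$

Its atom at $t^k$ is $D^k=\dot\psi^-\dot x^+-\dot\psi^+\dot x^--[\dot\psi_0]^k$. This is the quantity $D^k(\bar H)$ of Osmolovskii (2009).

Let $\mathcal Z$ be the space of tuples $\bar z=(\bar t_0,\bar t_1,\bar\xi,\bar x,\bar u)$, where $\bar t_i\in\mathbb R$, $\bar\xi\in L^2(|d^su|)$ is scalar, $\bar x$ has bounded variation, $\bar u\in L^1$, and

$$d\bar x=f_w\bar w\,dt+\bar\xi\,d^s\dot x,\qquad g_w\bar w=0\ \text{ a.e.}\tag{9}$$

Here $w=(x,u)$. Put

$$\begin{gathered}\bar p=\big(\bar t_0,\ \bar x(t_0)+\bar t_0\dot x(t_0),\ \bar t_1,\ \bar x(t_1)+\bar t_1\dot x(t_1)\big),\\ \|\bar z\|=|\bar t_0|+|\bar t_1|+|\bar x(t_0)+\bar t_0\dot x(t_0)|+\|\bar u\|_1+\int|\bar\xi|\,|d^su|.\end{gathered}$$

The *critical cone* $\mathcal K\subset\mathcal Z$ is given by

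$$J'(p)\bar p\le0,\qquad F_i'(p)\bar p\le0\ \text{ if }F_i(p)=0,\qquad K'(p)\bar p=0.\tag{10}$$

The quadratic form is

$$\begin{aligned}\Omega(\lambda,\bar z)&=\omega_e-\int_\Delta\langle\bar H_{ww}\bar w,\bar w\rangle dt+\int_\Delta\big(\bar\xi^2d\mathcal D+2\bar\xi\,(d^s\dot\psi)\bar x_{\rm av}\big),\\ \omega_e&=\langle l_{pp}\bar p,\bar p\rangle+\sum_{i=0}^1(-1)^{i+1}\big(2(\dot\psi\bar x)(t_i)\,\bar t_i+(\dot\psi\dot x+\dot\psi_0)(t_i)\,\bar t_i^{\,2}\big).\end{aligned}\tag{11}$$

By the Legendre–Clebsch inequality, it takes values in $(-\infty,+\infty]$.

THEOREM 2.1 *If $\mathcal T$ is a Pontryagin minimum, then $M_0\neq\emptyset$ and $\max_{\lambda\in M_0}\Omega(\lambda,\bar z)\ge0$ for all $\bar z\in\mathcal K$.*

THEOREM 2.2 *If $\mathcal T$ has quadratic growth, then for some $c>0$*

$$\max_{\lambda\in M_0}\Omega(\lambda,\bar z)\ge c\|\bar z\|^2\quad\text{for all }\bar z\in\mathcal K.\tag{12}$$

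## 3. Sufficient conditions under a rank condition

DEFINITION 3.1 A tuple $\lambda\in M_0$ is *regular* if:

(a) for every $t\in\Delta$, the maximum in (7) is attained only at $u(t-)$ and $u(t+)$;

(b) $D^k>0$ at every corner;

(c) for every $t\in\Delta$, both one-sided limits of the matrix

$$\begin{pmatrix}\bar H_{uu}&g_u^*&\bar H_{ut}+\bar H_{ux}\dot x+(\dot\psi f_u)^*\\ g_u&0&g_t+g_x\dot x\end{pmatrix}\tag{13}$$

have full row rank.

Conditions (a) and (b) are those of Osmolovskii (2009). The strengthened Legendre–Clebsch condition says that the first two block columns of (13) already have full rank. Condition (c) also admits the derivative in time.

THEOREM 3.1 *Suppose that $M_0$ contains a regular tuple. Then the following are equivalent:*

*(i) $\max_{\lambda\in M_0}\Omega(\lambda,\bar z)>0$ for all $\bar z\in\mathcal K\setminus\{0\}$;*

*(ii) inequality (12) holds for some $c>0$;*

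*(iii) $\mathcal T$ has quadratic growth.*

*They imply that $\mathcal T$ is a strict bounded strong minimum.*

Theorems 2.1 and 3.1 contain Theorems 2.3 and 3.1 of Osmolovskii (2009). For the latter, note that the strengthened Legendre–Clebsch condition gives $\Omega=+\infty$ when $\bar u\notin L^2$.

Let $\mathcal K^\circ$ consist of those $\bar z\in\mathcal K$ for which $\bar\xi=0$ outside $\Theta$. On $\mathcal K^\circ$, (11) is the known form for broken extremals, with a series in place of the finite sum. We say that *Condition $\mathcal B^\circ$* holds if there is a regular tuple and (12) holds on $\mathcal K^\circ$.

COROLLARY 3.1 *If $d^cu=0$, then Condition $\mathcal B^\circ$ implies a strict bounded strong minimum.*

## 4. Sharpness of the conditions

The assumption on the Cantor part cannot be removed from Corollary 3.1. In fact, every Cantor part of the velocity gives a counterexample.

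THEOREM 4.1 *Let $M_0$ contain a regular tuple, and let $d^c\dot x\ne0$. Then there are $[\tau_0,\tau_1]\subset\Delta$ and a quadratic terminal cost with the following property. In the problem with this cost, the same $f,g,\mathcal Q$, fixed times $\tau_0,\tau_1$ and fixed initial state $x(\tau_0)$, the restriction of $\mathcal T$ has a unique tuple of multipliers and satisfies Condition $\mathcal B^\circ$, but it is not a Pontryagin minimum.*

The next theorem gives the exact threshold in the Hölder scale. For $C^2$ data it is Lipschitz continuity.

THEOREM 4.2 *Let $k\ge2$ be an integer.*

*(i) If $f,g\in C^k$, $M_0$ contains a regular tuple and $u$ is piecewise Hölder with exponent $1/(k-1)$, then $d^cu=0$.*

*(ii) There are a strictly convex $L\in C^k(\mathbb R)$ and constants $t_1,x_*$ such that the scalar problem*

$$\int_0^{t_1}\big(L(u)-tu\big)dt-\tfrac34\big(x(t_1)-x_*\big)^2\to\min,\qquad\dot x=u,\quad x(0)=0,\tag{14}$$

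*has an extremal that satisfies Condition $\mathcal B^\circ$ and is not a weak minimum. Its control is increasing and Hölder with every exponent below $1/(k-1)$. There is also such an example with $L\in C^\infty$ and a continuous increasing control.*

As usual, an integral cost is put in the form (1) by adding a state variable.

We turn to condition (c). If the Legendre form loses at most one rank, then in the following setting (c) excludes no trajectory with quadratic growth.

THEOREM 4.3 *Let $f,g\in C^3$ and $M_0=\{\lambda\}$. Suppose that at every point of $\Gamma$ the form $\bar H_{uu}$, restricted to $\ker g_u$, has a kernel of dimension at most one. If $\mathcal T$ has quadratic growth, then $\lambda$ satisfies (c).*

For a two-dimensional kernel, derivatives of arbitrarily high order can decide optimality. For an integer $N\ge2$ and $a>0$, consider

$$\begin{gathered}\int_{-1}^1\Big(\frac{u_1^{2N}}{2N}-tu_1+u_1^2u_2^2+a\,u_2^{4N}\Big)dt-\frac{x(1)^2}{100}\to\min,\\ \dot x=u_2,\qquad x(-1)=0.\end{gathered}\tag{15}$$

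THEOREM 4.4 *The absolutely continuous control $u=(t^{1/(2N-1)},0)$ is extremal in (15). Its unique tuple of multipliers satisfies (a), and it satisfies the strengthened Legendre–Clebsch condition for $t\neq0$. Inequality (12) holds for every $a>0$.*

*If $a\ge1$, every admissible control $\tilde u$ increases the cost by at least $c\|\tilde u-u\|_1^2$, with $c>0$. If $a\le300^{-2N}$, the extremal is not a weak minimum.*

Along this trajectory, the derivatives of the data of order below $4N$ do not depend on $a$. Since $N$ is arbitrary, no condition on derivatives of bounded order along the trajectory can be both necessary for this growth and sufficient for a weak minimum.

## 5. Proofs

We use the differentiation theorem for Radon measures, the product rule $d(XY)=X_{\rm av}dY+Y_{\rm av}dX$, and the chain rule $d^c\phi(X)=\phi'(X)d^cX$ for $\phi\in C^1$; see Ambrosio, Fusco and Pallara (2000).

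We also use a theorem of Ben-Tal (1980). At a local minimum of a finite-dimensional $C^2$ program with equality and inequality constraints, each critical direction admits a nonzero Fritz John multiplier whose Lagrangian has nonnegative second derivative in that direction.

The letters $c,C$ denote positive constants that may change from line to line.

**Elimination of the mixed constraint.** Near a point of $\Gamma$, write (4) as $u=\chi(t,x,v)$, where $v$ consists of $d(u)-d(g)$ components of $u$. At a corner, take two such charts with separated ranges. Distinguish them by an extra coordinate of $v$, equal to $0$ or $1$, in which we never differentiate.

Finitely many points outside $\Theta$ divide $\Delta$ into pieces such that, over a neighborhood of each piece, one chart or one pair of charts covers $\Gamma$. Let $v(t)$ represent $u(t)$. We form $dv$ piece by piece, so that $|d^sv|$ and $|d^su|$ are comparable. From now on $f$ means $f(t,x,\chi(t,x,v))$. Put

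$$\begin{gathered}y=(t,x),\quad P=(\psi_0,\psi),\quad q=(y,P),\quad\Phi=(1,f),\quad\mathcal H(q,v)=P\,\Phi(y,v),\\ E(t,v')=-\mathcal H(q(t),v'),\qquad A=-\mathcal H_{vv},\qquad b=\mathcal H_{vq}\dot q,\end{gathered}$$

with $A,b$ evaluated along the trajectory.

For $\lambda\in M_0$ we have $\dot P=-\mathcal H_y$, $E\ge0$ and $E(t,v(t\pm))=0$. Hence $\mathcal H_v=0$ and $A\ge0$. The relation $g_w\bar w=0$ means that $\bar u=\chi_x\bar x+\chi_v\bar v$. Since $\bar H_u=0$,

$$\begin{aligned}\Omega&=\omega_e+\gamma-\int\big(\mathcal H_{xx}(\bar x,\bar x)+2\mathcal H_{xv}(\bar x,\bar v)\big)dt+2\int\bar\xi\,(d^s\dot\psi)\bar x_{\rm av},\\ \gamma&=\int\langle A\bar v,\bar v\rangle dt+\int\bar\xi^2d\mathcal D.\end{aligned}\tag{16}$$

Up to signs of columns, (13) is the Jacobian of $(\bar H_u,g)$ in $(u,\nu,t)$. After elimination of $\nu$ and of the dependent components of $u$, condition (c) becomes

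$$A(t\pm)e=0,\quad\langle b(t\pm),e\rangle=0\quad\Longrightarrow\quad e=0.\tag{17}$$

Differentiating $\mathcal H_v=0$ and using (8), we obtain

$$\begin{gathered}A\dot v=b\ \text{ a.e.},\qquad A\,d^cv=0,\qquad d\mathcal D=\langle b,d^cv\rangle\ \text{ outside }\Theta,\\ D^k=-E_t(t^k-,v(t^k+))=E_t(t^k+,v(t^k-))\ge0.\end{gathered}\tag{18}$$

**Change of time.** Let $\mathcal Z_0$ be the subspace of those $\bar z\in\mathcal Z$ for which there is $\theta\in C^1(\Delta)$ such that $\theta(t_i)=\bar t_i$, $\bar\xi=-\theta$, and $\hat v:=\bar v+\theta\dot v$ is bounded. For such $\bar z$, put $\bar y=(0,\bar x)$ and $\hat y=\bar y+\theta\dot y$. By (9), $d^s\hat y=0$ and

$$\dot{\hat y}=\dot\theta\Phi+\Phi_y\hat y+\Phi_v\hat v,\qquad(\hat y(t_0),\hat y(t_1))=\bar p.$$

Thus $\hat y$ is the derivative at $\varepsilon=0$ of the solution of

$$\frac{dy_\varepsilon}{d\tau}=(1+\varepsilon\dot\theta)\,\Phi(y_\varepsilon,v+\varepsilon\hat v),\qquad y_\varepsilon(t_0)=y(t_0)+\varepsilon\hat y(t_0),\quad\tau\in\Delta,\tag{19}$$

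where the chart is selected according to $\tau$. The following lemma extends Lemmas 4.2 and 4.3 of Osmolovskii (2009).

LEMMA 5.1 *For $\lambda\in M_0$, the second derivative of $l(y_\varepsilon(t_0),y_\varepsilon(t_1))$ at $\varepsilon=0$ equals $\Omega(\lambda,\bar z)$.*

*Proof.* Put $Y=(y,v)$, and let primes denote derivatives in $Y$. By the adjoint equation, the second derivative is

$$\langle l_{pp}\bar p,\bar p\rangle-\int\big(\mathcal H''(\hat Y,\hat Y)-2\dot\theta\dot P\hat y\big)dt.$$

Differentiating $\mathcal H'=(-\dot P,0)$ gives, at almost every $t$,

$$\mathcal H''(\dot Y,\tilde Y)=-\ddot P\tilde y-\dot P\Phi'\tilde Y\quad\text{for all }\tilde Y.$$

We apply this to the last term of

$$\mathcal H''(\hat Y,\hat Y)=\mathcal H''(\bar Y,\bar Y)+\theta\mathcal H''(\dot Y,\hat Y+\bar Y),$$

using $\Phi'\bar Y=\dot{\bar y}$ and $\Phi'\hat Y=\dot{\hat y}-\dot\theta\dot y$. The integrand becomes $\mathcal H''(\bar Y,\bar Y)-\dot G$, where

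$$G=\theta\dot P(\hat y+\bar y)=\theta^2(\dot\psi_0+\dot\psi\dot x)+2\theta\dot\psi\bar x.$$

Now $\int\dot G\,dt=G(t_1)-G(t_0)-d^sG(\Delta)$, and the end values give the sum in $\omega_e$. Since $d^s\bar x=-\theta\,d^s\dot x$, the product rule gives

$$-d^sG=\theta^2d\mathcal D-2\theta(d^s\dot\psi)\bar x_{\rm av}.$$

As $\theta=-\bar\xi$, this yields (11). ∎

**Proof of Theorem 2.1.** First let $\bar z\in\mathcal K\cap\mathcal Z_0$. Choose finitely many pairs $(\tau_j,u_j)$ with $\tau_j\in(t_0,t_1)$ and $u_j\in U(\tau_j)$. Enlarge the family (19) in three ways:

- make the initial point free;
- add a free constant to the factor $1+\varepsilon\dot\theta$;
- insert at $\tau_j$ an arc of duration $a_j\ge0$, with the control held constant in a chart about $u_j$.

The endpoints are $C^2$ functions of the parameters. The resulting trajectories lie in a compact subset of $\mathcal Q$, and $\rho\to0$ as the parameters tend to their reference values. We therefore have a local minimum of a finite-dimensional program, and (19) is a critical direction in it.

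Ben-Tal's theorem gives a normalized $(\alpha_0,\alpha,\beta)$ for which the second derivative of $l$ along (19) is nonnegative. Here we use that the multipliers of the constraints $a_j\geq0$ cannot be the only nonzero ones. Let $\dot P=-P\Phi_y$ and $P(t_1)=-l_{y_1}$. Stationarity gives

$$P(t_0)=l_{y_0},\qquad\int P\Phi\,dt=0,\qquad\psi_0(\tau_j)+H(\tau_j,x(\tau_j),u_j,\psi(\tau_j))\le0.$$

The sets of such multipliers are compact, and they decrease when pairs are added. A point of their intersection satisfies the last inequality for all pairs. The integral relation then forces $P\Phi=0$ a.e., so this point defines an element of $M_0$. Lemma 5.1 gives $\Omega\ge0$. The choice $\bar z=0$ shows that $M_0\ne\emptyset$.

For general $\bar z$, let $A_*$ be the sum of the matrices $A$ over a finite subset of $M_0$ that spans its linear hull. Then $A\le CA_*$ for all $\lambda\in M_0$. Let $\mathcal Z_*\subset\mathcal Z$ be the subspace on which

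$$\|\bar z\|_*=\|\bar z\|+\|\bar\xi\|_{L^2(|d^su|)}+\Big(\int\langle A_*\bar v,\bar v\rangle dt\Big)^{1/2}$$

is finite. Outside $\mathcal Z_*$ we have $\max_\lambda\Omega=+\infty$. On $\mathcal Z_*$ this maximum is continuous.

By (18), $\int\langle A\dot v,\dot v\rangle dt=\int\langle b,\dot v\rangle dt<\infty$, so $\mathcal Z_0\subset\mathcal Z_*$. The subspace $\mathcal Z_0$ is dense: approximate $-\bar\xi$ by a function $\theta$ with the prescribed end values, truncate $\bar v+\theta\dot v$, and solve (9).

Consequently, the finite-rank map $\bar z\mapsto\bar p$ has the same range on $\mathcal Z_0$ as on $\mathcal Z_*$. A vanishing correction therefore makes the approximations preserve $\bar p$. Thus $\mathcal K\cap\mathcal Z_0$ is dense in $\mathcal K\cap\mathcal Z_*$, and the theorem follows. ∎

**Proof of Theorem 2.2.** Let $0\neq\bar z\in\mathcal K\cap\mathcal Z_0$. In the same program, add to the parameters of (19) a term $\varepsilon^2a'$, where the durations in $a'$ are nonnegative. For a smooth $\varphi$ supported inside $\Delta$, a change of variable gives

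$$\frac1\varepsilon\int\varphi\,(u_\varepsilon-u)\,dt\to\int\big(\varphi(\bar u+\theta\dot u)+(\varphi\theta)^{\displaystyle\cdot}\,u\big)dt=\int\varphi\,(\bar u\,dt+\bar\xi\,d^su).$$

Hence $\liminf_{\varepsilon\downarrow0}\rho/\varepsilon\ge\|\bar z\|$.

Let $\Psi$ collect $J$, the active $F_i$ and $K$, as functions of the parameters. Let $\Psi_2$ be its second derivative along (19). Let $\Lambda$ be the polytope defined by the first line of (7) with "$\le1$" in place of "$=1$". Criticality and growth give

$$\max_{\lambda\in\Lambda}\lambda\big(\Psi'a'+\tfrac12\Psi_2\big)\ge c\|\bar z\|^2\quad\text{for every }a'.$$

By the minimax theorem, one $\lambda\in\Lambda$ serves for all $a'$. It is a nonzero Fritz John multiplier, and after normalization $\lambda\Psi_2\ge2c\|\bar z\|^2$. The constant does not depend on the inserted arcs. The preceding intersection and density arguments now give (12). ∎

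**Reduction to one degenerate variable.** Fix $\lambda\in M_0$, a time $t^*$ and one side of it, say the right. If $t^*\notin\Theta$ is interior to a piece, both sides may be treated together. Let $v^*,A^*,b^*$ be the limits at $t^*$.

If $A^*>0$, the implicit function theorem shows that $v$ is Lipschitz near $t^*$ on that side. Moreover, $E(t,v')\ge c|v'-v(t)|^2$ there for $v'$ near $v^*$.

Suppose that $\ker A^*=\mathbb Re$, $e\neq0$. Write $v'=v^*+re+v^\perp$ with $v^\perp\perp e$. Near the base point, $\mathcal H$ is strongly concave in $v^\perp$. Let $V(q,r)$ be the value of $v'$ that maximizes it for given $q,r$, and put

$$\hat{\mathcal H}(q,r)=\mathcal H(q,V(q,r)),\qquad h(t,r)=\hat{\mathcal H}(q(t),r)\le0.$$

For $C^k$ data, $V\in C^{k-1}$, and $V_r=e$ at the base point. Also $\hat{\mathcal H}\in C^k$, because its gradient is $(\mathcal H_q,\mathcal H_ve)$. We have $v(t)=V(q(t),r(t))$ and

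$$\begin{gathered}h_{rr}=\mathcal H_{vv}(V_r,V_r),\qquad h_{tr}=\langle\mathcal H_{vq}\dot q,V_r\rangle,\\ h=h_r=h_t=0\quad\text{at }(t\pm,r(t\pm)).\end{gathered}\tag{20}$$

From (18) it follows that

$$d\mathcal D=\tilde h_{tr}\,d^sr.\tag{21}$$

Here $\tilde h_{tr}=h_{tr}(t,r(t))$ outside $\Theta$, while at $t^k$ it is the mean of $h_{tr}(t^k-,\cdot)$ over the jump of $r$.

If $\lambda$ is regular, (17) shows that these two cases are exhaustive. In the second case we scale $e$ so that $\langle b^*,e\rangle=1$. For $0<\eta\le1/2$ we then have $h_{tr}\ge1-\eta$ near $(t^*,0)$.

LEMMA 5.2 *In this neighborhood, $r(t)$ is nondecreasing. Let $I$ be a subinterval and $v'(t)$ a measurable function with values near $v^*$ and $e$-coordinate $r'(t)$. If $r(t)$ and $r'(t)$, $t\in I$, lie in an interval of length $\ell$, then*

$$(1-\eta)\Big(\int_I(r'-r)dt\Big)^2\le2\ell\int_IE(t,v')dt,\tag{22}$$

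$$\Big(\int_I|v'-v|dt\Big)^2\le C(\ell+|I|)\int_IE(t,v')dt.\tag{23}$$

*When $A^*>0$, (23) holds with $\ell=0$.*

*Proof.* For $t<t'$,

$$0\le-h(t,r(t'))-h(t',r(t))=\int_t^{t'}\!\!\int_{r(t)}^{r(t')}h_{tr},$$

so $r$ is nondecreasing.

By (20), $h_t(\tau,\varsigma)\ge(1-\eta)(\varsigma-r(\tau))$ whenever $\varsigma\ge r(\tau)$. If $r'(t)>r(t)$, integrate this inequality forward from $t$ for as long as $r(\tau)\le r'(t)$. Since $h\le0$,

$$-h(t,r'(t))\ge(1-\eta)\int_{\tau\in I,\ \tau>t}\big(r'(t)-r(\tau)\big)_+d\tau.$$

Let $m_+(\varsigma)$ be the measure of $\{t\in I\mid r(t)<\varsigma<r'(t)\}$. The pairs $t<\tau$ in this set have measure $m_+(\varsigma)^2/2$. Define $m_-$ with the inequalities reversed, and integrate backward when $r'(t)<r(t)$. Fubini's theorem gives

$$-\int_Ih(t,r'(t))dt\ge\frac{1-\eta}2\int(m_+^2+m_-^2)d\varsigma.$$

On the other hand,

$$\int_I(r'-r)dt=\int(m_+-m_-)d\varsigma,\qquad\int_I|r'-r|dt=\int(m_++m_-)d\varsigma.$$

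Finally, $E(t,v')\ge-h(t,r')+c|v'-V(q(t),r')|^2$. Both estimates now follow from the Cauchy–Schwarz inequality, and so does the last assertion. ∎

Let $Z$ consist of $\Theta$, the ends of the pieces, and the times at which $A$ is singular.

LEMMA 5.3 *Let $\lambda$ be regular. Then $Z$ is closed and Lebesgue null, and*

$$\mathcal D\ge c|d^sv|,\qquad\|A^{-1}\|\le C(1+|\dot v|)\ \text{ a.e.}\tag{24}$$

*For any $\lambda'\in M_0$ and $0<\delta<1$, the normalization of $\lambda'+\delta\lambda$ is regular.*

*Proof.* Near a point outside $Z$, the control is Lipschitz and $A>0$. Hence $Z$ is closed.

By (17) and compactness, $|e|\le C(|Ae|+|\langle b,e\rangle|)$ for all $e$, uniformly in $t$. Since $b=A\dot v$ a.e., this proves the second estimate in (24) and shows that $Z$ is null.

Finitely many of the one-sided neighborhoods above cover $\Delta$ up to a finite set. On these neighborhoods the first estimate follows from (21), or from $d^sv=0$. On the finite set it follows from (b).

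The sum $\lambda'+\delta\lambda$ satisfies (a) and (b), by (7) and (18). For (c), it suffices to show that $\langle b',e\rangle\ge0$ at each degenerate point of $\lambda$, where primes refer to $\lambda'$. The equality $h_r(t,r(t))=0$ gives $t-t^*=o(|r(t)|)$, so $(v(t)-v^*)/r(t)\to e$. Therefore

$$0\le E'(t^*,v(t))+E'(t,v^*)=(t-t^*)\,r(t)\big(\langle b',e\rangle+o(1)\big).$$

The assertion follows because $(t-t^*)r(t)>0$. ∎

**Limits of variations.** The next lemma shows that, under regularity, the space $\mathcal Z$ contains every limit of variations with bounded second order cost.

LEMMA 5.4 *Let $\lambda$ be regular, and let the measurable functions $v^n$ stay in a fixed compact part of the charts. Then*

$$\|v^n-v\|_1^2\le C\int E(t,v^n)dt.\tag{25}$$

*Suppose also that $\varepsilon_n\downarrow0$ and $\int E(t,v^n)dt=O(\varepsilon_n^2)$. For $\phi\in C^1$, put*

$$\mu_n[\phi]=\varepsilon_n^{-1}\big(\phi(q,v^n)-\phi(q,v)\big)dt,$$

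*and assume that $\mu_n[v]$ converges weakly-$*$ to a measure $\mu$. Then $\mu=\bar v\,dt+\bar\xi\,d^sv$, and*

$$\gamma\le2\liminf\varepsilon_n^{-2}\int E(t,v^n)dt,\tag{26}$$

$$\mu_n[\phi]\rightharpoonup\mu[\phi]:=\phi_v\bar v\,dt+\bar\xi\,d^s\phi(q,v).\tag{27}$$

*Moreover, if $\tilde\phi\in C^1$ and $X_n,X$ are the primitives of $\mu_n[\tilde\phi],\mu[\tilde\phi]$ vanishing at $t_0$, then $X_n\to X$ outside $\Theta$ and*

$$\int X_n\,d\mu_n[\phi]\to\int X_{\rm av}\,d\mu[\phi].\tag{28}$$

*Proof.* (i) Let $I$ be a short interval about a corner $t^k$, and let $B^\pm$ be small disjoint balls about $v(t^k\pm)$. Put

$$S_n^-=\{t\in I\mid t<t^k,\ v^n\in B^+\},\qquad S_n^+=\{t\in I\mid t>t^k,\ v^n\in B^-\}.$$

By (18) and $E(t^k,\cdot)\ge0$, we have $E(t,v^n)\ge(1-\eta)D^k|t-t^k|$ on these sets. Hence

$$\int_IE(t,v^n)dt\ge\tfrac12(1-\eta)D^k\big(|S_n^-|^2+|S_n^+|^2\big).\tag{29}$$

Finitely many neighborhoods in which (23) or (29) applies cover the closed graph of $v$. Outside them $E\ge c$, by (a). This proves (25).

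(ii) By (a), for each $\delta>0$ the set of times at which $(t,v^n)$ is farther than $\delta$ from the graph has measure $O(\varepsilon_n^2)$. Choose $\delta_n\to0$ so slowly that the corresponding set has measure $o(\varepsilon_n)$, and put $v^n=v$ on it. This does not increase $E$, and it changes each $\mu_n[\phi]$ by $o(1)$ in total variation.

It suffices to argue along subsequences. We may therefore assume that

$$\varepsilon_n^{-2}E(t,v^n)dt\rightharpoonup\mathcal E,\qquad|\mu_n[v]|\rightharpoonup\pi,\qquad\mu_n[\phi]\rightharpoonup\mu^\phi.$$

(iii) Fix $t^*\in\Delta$. Put $\kappa_n=\varepsilon_n^{-1}(1_{S_n^-}-1_{S_n^+})dt$ if $t^*$ is a corner, and $\kappa_n=0$ otherwise. By (29), these measures are bounded.

For a short interval $I$ about $t^*$ and large $n$, the values of $v^n$ on $I$ are as close as we please to $\{v(t^*-),v(t^*+)\}$. Apply (23) on each side of $t^*$, replacing $v^n$ by $v$ on $S_n^\pm$. We obtain

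$$\lim_{I\downarrow t^*}\limsup_n\big|\mu_n[\phi]-[\phi]\kappa_n\big|(I)=0,\tag{30}$$

where $[\phi]$ is the jump at $t^*$. In particular, $\pi$ has no atoms outside $\Theta$.

At a corner, (30) with $\phi=v$ shows that $\kappa_n(I)$ has an iterated limit, which we call $\bar\xi(t^k)$. Then $\mu^\phi\{t^k\}=\bar\xi(t^k)[\phi]^k$, and (29) gives $2\mathcal E\{t^k\}\ge D^k\bar\xi(t^k)^2$.

Near a point $t^*\notin\Theta$ interior to a piece, we have $|\mu^\phi-\phi_v(t^*)\mu|\le\eta\pi$, with $\eta$ arbitrarily small. Differentiating with respect to $\pi$ gives $\mu^\phi=\phi_v\mu$ outside $\Theta$.

(iv) On compact subintervals of $\Delta\setminus Z$, we have $A\geq c$ and $v^n\to v$ uniformly. Taylor's formula and weak compactness in $L^2$ give $\mu=\bar v\,dt$ and $2\mathcal E\ge\langle A\bar v,\bar v\rangle dt$ there.

(v) Let $t^*\in Z\setminus\Theta$ be interior to a piece. For closed intervals $I$ near $t^*$ with ends outside $\Theta$, Lemma 5.2 applies with $\ell=dr(I)+o(1)$. In the limit,

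$$(1-\eta)\mu_r(I)^2\le2\,dr(I)\,\mathcal E(I),\qquad\pi(I)^2\le C\big(dr(I)+|I|\big)\mathcal E(I),\tag{31}$$

where $\mu_r$ is the $e$-coordinate of $\mu$. Summing the second estimate over disjoint intervals by Cauchy–Schwarz gives $\pi\ll dr+dt$ near $t^*$. Hence $\pi\ll|d^cv|$ on $Z\setminus\Theta$.

Since $E\ge0$ and $E_{vv}$ is bounded, $|E_v|^2\le CE$. The densities of $\mu_n[\mathcal H_v]$ are therefore bounded in $L^2$, and their limit is absolutely continuous. By (iii), $A\mu=0$ on $Z\setminus\Theta$. Also $A\,d^cv=0$, and $\ker A$ is one-dimensional. Thus $\mu=\bar\xi\,d^cv$ on $Z\setminus\Theta$ for a scalar function $\bar\xi$.

At $|d^cv|$-almost every $t^*$, the density $dv/|d^cv|$ is a multiple of $e$. By (18) and (24), the factor is $j=d\mathcal D/|d^cv|>0$. Divide the first estimate in (31) by $|d^cv|(I)^2$, shrink $I$ to $t^*$, and let $\eta\to0$. We get $\bar\xi^2j^2\le2j\,d\mathcal E/|d^cv|$. Hence $2\mathcal E\ge\bar\xi^2\mathcal D$ on $Z\setminus\Theta$.

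The sets treated in (iii), (iv) and (v) are disjoint, and together they carry $\pi$. This proves (26) and (27).

(vi) Since $\pi$ has no atoms outside $\Theta$, we have $X_n\to X$ there. Write (28) as a double integral over $\tau<t$. Partition $\Delta$, by points outside $\Theta$, into very short intervals about the finitely many atoms of $\pi$ of mass at least $\eta$, and other intervals with $\pi(I)<2\eta$.

The off-diagonal blocks converge. The diagonal blocks of the second kind contribute $O(\eta)$ in total. On a block of the first kind, use (30) and the identity

$$\iint_{\tau<t}d\kappa_n(\tau)\,d\kappa_n(t)=\tfrac12\kappa_n(I)^2.$$

It gives half the product of the two atoms, which is the contribution of $X_{\rm av}$. Letting $\eta\to0$ proves (28). ∎

**Proof of Theorem 3.1.** Theorem 2.2 gives (iii)⇒(ii), and (ii)⇒(i) is clear. Assume (i).

*Expansion of the Lagrange function.* Let $\mathcal T^n$ satisfy (3)–(5) and lie in a compact set $\mathcal C\subset\mathcal Q$. Suppose that $0<\varepsilon_n=\rho(\mathcal T^n)\to0$ and $\sigma(\mathcal T^n)=O(\varepsilon_n^2)$. Omitting the index $n$ from increments, put

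$$[\tau_0,\tau_1]=\Delta\cap\Delta^n,\quad\delta x=x^n-x,\quad\delta t_i=t_i^n-t_i,\quad\delta y_i=y^n(t_i^n)-y(t_i).$$

Gronwall's inequality gives $\delta x=O(\varepsilon_n)$. For $\lambda\in M_0$, transversality and $P\dot y=0$ give

$$\begin{aligned}\sigma&\ge l(p^n)-l(p)\\&=\tfrac12\langle l_{pp}\delta p,\delta p\rangle+R_1-R_0-\int_{\tau_0}^{\tau_1}(P\dot y^n+\dot\psi\,\delta x)dt+o(\varepsilon_n^2),\end{aligned}\tag{32}$$

where $R_i=\psi(\tau_i)\delta x(\tau_i)-P(t_i)\delta y_i$.

Fix a small neighborhood of $\Gamma$ covered by the charts. Let $N_n\subset[\tau_0,\tau_1]$ be the set of times at which $\mathcal T^n$ is outside it. Let $v^n$ represent $u^n$ on $[\tau_0,\tau_1]\setminus N_n$, and put $v^n=v$ elsewhere in $\Delta$. Then $\|v^n-v\|_1\le C\varepsilon_n$. Outside $N_n$,

$$\begin{aligned}-(P\dot y^n+\dot\psi\,\delta x)={}&E(t,v^n)-\big(\mathcal H_x(q,v^n)-\mathcal H_x(q,v)\big)\delta x\\&-\tfrac12\mathcal H_{xx}(q,v^n)(\delta x,\delta x)+o(\varepsilon_n^2).\end{aligned}$$

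Put $Q_i=\dot\psi(t_i)\delta x(\tau_i)\delta t_i+\frac12(\dot P\dot y)(t_i)\delta t_i^2$. If $\delta t_1\le0$, then

$$R_1=\big(\psi(\tau_1)-\psi(t_1)\big)\delta x(\tau_1)+\int_{\tau_1}^{t_1}\big(P(t_1)-P(t)\big)\dot y\,dt=Q_1+o(\varepsilon_n^2).$$

If $\delta t_1>0$, then $R_1=-\int_{t_1}^{t_1^n}P(t_1)\dot y^n\,dt$. Where $|u^n-u(t_1)|\le\eta$, the maximum condition at $t_1$ gives

$$-P(t_1)\dot y^n\ge\dot P(t_1)\big(y^n-y(t_1)\big)-\varpi(\eta)\varepsilon_n$$

for large $n$, with $\varpi(\eta)\to0$ as $\eta\to0$. Let $N_n(\eta)$ be the remaining part of $[t_1,t_1^n]$. The left end is treated symmetrically.

For a regular tuple, (a) and compactness bound the integrands on $N_n$ and $N_n(\eta)$ below by positive constants. All other terms in (32) are at least $-C\varepsilon_n^2$. Hence these sets have measure $O(\varepsilon_n^2)$, for each $\eta$. It follows that

$$\begin{gathered}\big\|\delta\dot x-f_x\delta x-f(y,v^n)+f(y,v)\big\|_1=o(\varepsilon_n),\\ \delta y_i=(0,\delta x(\tau_i))+\delta t_i\,\dot y(t_i)+o(\varepsilon_n),\\ \|u^n-u\|_1\le C\big(\|v^n-v\|_1+\|\delta x\|_1\big)+o(\varepsilon_n).\end{gathered}\tag{33}$$

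The expansion in the second line also holds at intermediate times of an added end interval.

For arbitrary $\lambda\in M_0$, the integrands on the exceptional sets are at least $-o(1)$, uniformly in $\lambda$. Letting $\eta\to0$, we obtain, uniformly in $\lambda\in M_0$,

$$\begin{aligned}\sigma\ge{}&\tfrac12\langle l_{pp}\delta p,\delta p\rangle+Q_1-Q_0+\int E(t,v^n)dt\\&-\varepsilon_n\int\delta x\,d\mu_n[\mathcal H_x]-\tfrac12\int\mathcal H_{xx}(\delta x,\delta x)dt-o(\varepsilon_n^2).\end{aligned}\tag{34}$$

*Passage to the limit.* Suppose that quadratic growth fails. For each $j$ there is then a sequence as above with $\sigma<\rho^2/j$. In (33) and (34), only the remainders depend on $\mathcal C$. A diagonal choice therefore gives one sequence that satisfies these relations, with $\|v^n-v\|_1\le C\varepsilon_n$ and $\sigma=o(\varepsilon_n^2)$.

By (33), $\delta x=O(\varepsilon_n)$. By (34), $\int E(t,v^n)dt=O(\varepsilon_n^2)$ for every $\lambda\in M_0$. Pass to a subsequence along which $\mu_n[v]$ and $\delta p/\varepsilon_n$ converge. Lemma 5.4 applies to every regular tuple, with the same $\bar v$ and $\bar\xi$. By (24) and (26), $\bar\xi\in L^2(|d^su|)$.

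Up to a uniform $o(1)$, the function $\delta x/\varepsilon_n$ is the primitive of $\mu_n[f]$ plus an equi-Lipschitz function. Along a further subsequence, it converges outside $\Theta$ to a solution $\bar x$ of (9). We obtain $\bar z\in\mathcal Z$ with $\delta p/\varepsilon_n\to\bar p$. Since $\sigma=o(\varepsilon_n)$, we have $\bar z\in\mathcal K$.

Dividing (34) by $\varepsilon_n^2$ and using (16) and (26)–(28), we get $\Omega(\lambda,\bar z)\le0$ for all regular $\lambda$. By the last assertion of Lemma 5.3, the same holds for all $\lambda\in M_0$. Hence $\bar z=0$, by (i).

Now (34) gives $\int E(t,v^n)dt=o(\varepsilon_n^2)$ for a regular tuple. Then (25) and (33) give $\rho(\mathcal T^n)=o(\varepsilon_n)$. This contradiction proves (iii).

*Bounded strong minimum.* Suppose that a sequence as in Definition 1.2 exists, and take a regular tuple. The function $l$ is affine in the unessential end values, and the corresponding components of $\psi$ are constant. The computation in (32) therefore gives

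$$0\ge l(p^n)-l(p)=-\int_{\tau_0}^{\tau_1}P\dot y^n\,dt+o(1).$$

For almost every $t$, all cluster points of $u^n(t)$ belong to $U(t)$. So the bounded functions $-P\dot y^n$ have nonnegative lower limit a.e., and hence tend to zero in $L^1$. By (a), $u^n\to u$ a.e. along a subsequence, and so $\rho\to0$. Since $\sigma=0$, growth gives $\mathcal T^n=\mathcal T$ for large $n$ in this subsequence, a contradiction. ∎

**Proof of Theorem 4.1.** The measures

$$m_0=(1+|\dot v|)dt+\sum_k|[v]^k|\,\delta_{t^k},\qquad m_1=|d^cv|$$

are mutually singular. Choose $t^*$ interior to a piece such that, as centered intervals $I=[\tau_0,\tau_1]$ with ends outside $\Theta$ shrink to $t^*$,

$$m_0(I)/m_1(I)\to0,\qquad d^c\dot x(I)/m_1(I)\to\zeta\ne0.$$

With $\psi$ from the regular tuple, take the cost

$$-\psi(\tau_1)x_1-\tfrac12\kappa|x_1-x(\tau_1)|^2,\qquad\kappa=\big(m_0(I)m_1(I)\big)^{-1/2}.$$

Transversality determines a unique tuple of multipliers. Its adjoint functions are proportional to the given ones, so it is regular. We rescale it to $\alpha_0=1$.

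Along solutions of (9), $\psi\bar x$ is constant. The critical cone is therefore given by $\bar t_0=\bar t_1=0$ and $\bar x(\tau_0)=0$. Put $n(\bar z)=\|\bar v\|_1+\int|\bar\xi||d^sv|$. With constants independent of $I$,

$$\sup|\bar x|+\|\bar z\|\le Cn(\bar z),\qquad\Omega=\gamma-\kappa|\bar x(\tau_1)|^2+O\big(n(\bar z)^2\big).$$

On $\mathcal K^\circ$, (24) and Cauchy–Schwarz give $n(\bar z)^2\le Cm_0(I)\gamma$. Since $\kappa m_0(I)\to0$, for short $I$ we have $\Omega\ge\gamma/2$ on $\mathcal K^\circ$. Thus Condition $\mathcal B^\circ$ holds.

Now take $\bar v=0$, with $\bar\xi=1$ outside $\Theta$ and $\bar\xi=0$ on $\Theta$. Then $\gamma\le Cm_1(I)$ and $\bar x(\tau_1)=m_1(I)(\zeta+o(1))$. Since $\kappa m_1(I)\to\infty$, we get $\Omega<0$ for short $I$. Theorem 2.1 excludes a Pontryagin minimum. ∎

**Proof of Theorem 4.2.** (i) Outside $Z$ the control is locally Lipschitz. It remains to work near a degenerate point that is interior both to a piece and to an interval on which $u$ is Hölder.

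There $q\in C^1$ and $h_{tr}>0$. The equation $h_r(t,r)=0$ therefore defines a $C^1$ function $t=T(r)$, which is the inverse of $r(t)$. With $X=(\hat{\mathcal H}_P,-\hat{\mathcal H}_y)$, the curve $q(T(r))$ satisfies

$$\frac{dq}{dr}=-\frac{\hat{\mathcal H}_{rr}}{\hat{\mathcal H}_{rq}X}\,X.$$

The right side is of class $C^{k-2}$ in $(q,r)$, so $T\in C^{k-1}$.

Suppose that the set $\{T'=0\}$ is uncountable. It then contains a perfect set, on which $T',\dots,T^{(k-1)}$ all vanish. At a point $r$ of this set, $|T(r')-T(r)|=o(|r'-r|^{k-1})$, which contradicts the Hölder condition. Hence $T'>0$ a.e., and so $r(t)$ and $v(t)$ are absolutely continuous.

(ii) Construct $S\subset[0,1]$ by removing, at step $j\ge1$, the open middle part of relative length $(j+1)^{-2}$ from each remaining interval. Then

$$|S|=\prod_{j\ge1}\big(1-(j+1)^{-2}\big)=\tfrac12.$$

On a removed interval $(r_1,r_2)$, put

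$$\delta(r)=\frac{(r-r_1)(r_2-r)}{r_2-r_1},\qquad\varphi=\frac{\delta^{k-2}}{\log(1/\delta)}.$$

For the $C^\infty$ example, take $\varphi=e^{-1/\delta}$ instead. Put $\varphi=0$ on $S$, and extend $\varphi$ with period one.

The function $\delta$ is comparable to the distance from $S$, and $|\delta'|\le1$, $|\delta''|\le1/\delta$, $\delta'''=0$. Hence $|\varphi^{(i)}|\le C\delta^{k-2-i}/\log(1/\delta)$ for $i\le k-2$, and so $\varphi\in C^{k-2}$. In the same way, $\varphi\in C^\infty$ for the second choice. Define

$$T(r)=\int_0^r\varphi,\quad L(r)=\int_0^rT,\quad t_1=T(1),\quad u=T^{-1},\quad x_*=\int_0^{t_1}u\,dt.$$

Every subinterval of $[0,1]$ of length $\ell$ contains an interval of length $c\ell/\log^2(2/\ell)$ disjoint from $S$. Indeed, either its middle third misses $S$, or it contains a construction interval of length comparable to $\ell$, together with the next gap. For finite $k$ it follows that $T(r+\ell)-T(r)\ge c_\eta\ell^{k-1+\eta}$ for all $\eta>0$ and $\ell\le1$. This gives the stated Hölder continuity of $u$.

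With $\alpha_0=1$, the adjoint variable of $x$ vanishes and $H=tu-L(u)$. The control $u(t)$ is the only maximizer, and $H_{ut}=1$. So the tuple is regular. Moreover,

$$\int_0^{t_1}\frac{dt}{\varphi(u(t))}=1-|S|=\tfrac12.$$

By Cauchy–Schwarz, on $\mathcal K^\circ$,

$$\Omega=\int\varphi(u)\bar u^2dt-\tfrac32\Big(\int\bar u\,dt\Big)^2\ge2\|\bar u\|_1^2-\tfrac32\|\bar u\|_1^2=\tfrac12\|\bar z\|^2.$$

On the other hand, the controls $u(t+\varepsilon)$ converge uniformly to $u$ as $\varepsilon\downarrow0$. Since $u(t+t_1)=u(t)+1$, they change $x(t_1)$ by exactly $\varepsilon$. By the same periodicity, they change the integral in (14) by

$$\int_0^{t_1}\!\!\int_{u(t)}^{u(t+\varepsilon)}(T(r)-t)\,dr\,dt=\int_0^1\!\!\int_{T(r)-\varepsilon}^{T(r)}(T(r)-t)\,dt\,dr=\frac{\varepsilon^2}2.$$

The cost therefore changes by $-\varepsilon^2/4$. ∎

**Proof of Theorem 4.3.** Suppose that (17) fails at $t^*$, say from the right. Then $\ker A^*=\mathbb Re$ and $\langle b^*,e\rangle=0$. Use the reduction (20), and put

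$$S(t)=t-t^*+|dr|\big((t^*,t]\big).$$

Both $h_{rr}$ and $h_{tr}$ vanish at the base point. Since $\hat{\mathcal H}\in C^3$, they are $O(S(t))$ at $(t\pm,r')$ for $|r'|\le S(t)$. From $h_{rr}\dot r=-h_{tr}$ and (21), we get

$$|h_{rr}|(1+|\dot r|)\le CS,\qquad|d\mathcal D|\le CS\,|d^sr|.$$

Fix $t''>t^*$ close to $t^*$, and let $I=(t',t'']$ and $M=\int_IdS/S$. For every $t>t^*$ we have $\int_{(t^*,t]}dS/S\ge1$. Hence $M\to\infty$ as $t'\downarrow t^*$.

The atoms of $dS/S$ have mass at most one. Divide $I$ into consecutive intervals of mass at most two, and choose on each the sign opposite to that of the accumulated integral. This gives a function $\zeta=\pm1/S$ with $|\int_{(t',t]}\zeta\,dS|\le2$ on $I$. Define a variation by

$$\bar v=\zeta(1+|\dot r|)V_r,\qquad\bar\xi\,d^sr=\zeta\,|d^sr|\quad\text{on }I,$$

with $\bar v=0$ and $\bar\xi=0$ elsewhere, $\bar t_i=0$ and $\bar x(t_0)=0$. Then $\|\bar z\|\ge cM$ and $|\gamma|\le C\int_I\zeta^2S\,dS=CM$.

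The forcing term in (9) is $(f_v(t^*+)e+O(S))\zeta\,dS$. Its primitive is bounded, so $\bar x=O(1)$ and $\bar p=O(1)$. Subtract an element of $\mathcal Z_*$ with the same $\bar p$ and with $\|\cdot\|_*=O(1)$. The difference belongs to $\mathcal K$ and has norm at least $cM-C$. By (16), it has $\Omega=O(M)$. For large $M$ this contradicts Theorem 2.2. ∎

**Proof of Theorem 4.4.** Put $s=t^{1/(2N-1)}$. With $\alpha_0=1$, the adjoint variable of $x$ vanishes, and

$$E(t,v)=E_1(t,v_1)+v_1^2v_2^2+av_2^{4N},\qquad E_1=\frac{v_1^{2N}}{2N}-tv_1+\Big(1-\frac1{2N}\Big)s^{2N}.$$

This function is nonnegative and vanishes only at $v=(s,0)$, which gives (a). On the critical cone,

$$\Omega=\int\big((2N-1)s^{2N-2}\bar u_1^2+2s^2\bar u_2^2\big)dt-\frac1{50}\Big(\int\bar u_2\,dt\Big)^2.$$

We have $\int s^{2-2N}dt<\infty$ and $\int s^{-2}dt\le6$. Hence (12) follows from Cauchy–Schwarz. By homogeneity, $E_1\ge cs^{2N-2}(v_1-s)^2$, and therefore also

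$$\|\tilde u_1-s\|_1^2\le C\int E(t,\tilde u)dt.$$

Let $\eta>0$ and $\Pi=\eta(\eta/a)^{1/(4N-1)}$. If $|v_1|\ge|s|/2$, then $\eta|v_2|-E\le\eta^2/s^2$. Otherwise $E_1\ge s^{2N}/4$, and $\eta|v_2|-E\le\Pi-s^{2N}/4$. Moreover,

$$\int_{-1}^1\big(\Pi-s^{2N}/4\big)_+dt\le8\,\Pi^{(4N-1)/(2N)}=8\eta^2a^{-1/(2N)}.$$

Integrating and optimizing in $\eta$, we obtain

$$\|\tilde u_2\|_1^2\le4\big(6+8a^{-1/(2N)}\big)\int E(t,\tilde u)dt.$$

The increment of the cost is $\int E\,dt-(\int\tilde u_2\,dt)^2/100$. For $a\ge1$ it is thus at least $0.44\int E\,dt\ge c\|\tilde u-u\|_1^2$.

Finally, let $a\le300^{-2N}$. For small $\varepsilon>0$, take $\tilde u=(0,\sqrt{300\varepsilon})$ on $[0,\varepsilon^{2N-1}]$ and $\tilde u=u$ elsewhere. These controls converge uniformly to $u$, and the increment of the cost is at most

$$\varepsilon^{4N-1}\big(1+300^{2N}a-3\big)<0.\qquad∎$$
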